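\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ev}{Ev}
\DeclareMathOperator{\Tay}{Tay}
\DeclareMathOperator{\len}{len}

\title{Clone-Informed AI Alignment:\\ Sharp Limits for Every Analytic Feedback Format}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\thispagestyle{empty}

\begin{abstract}
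When annotators disagree, their feedback need not determine the mean reward of the population. Near-duplicate responses, or approximate clones, are usually seen as a further source of trouble. We show that they govern how well the mean reward can be learned. Consider any feedback format with analytic answer probabilities, such as several comparisons per annotator, graded comparisons, best-of-$k$ choices, or rankings. We attach to the format an integer $\kappa$ that is computed from two alternatives alone. For Lipschitz annotators on any bounded metric space, the minimax error in estimating the mean reward gap between two alternatives from $T$ annotators is, up to constant factors, their shortest-path distance when a step of length $t$ costs $\min\{t,\,t^\kappa+T^{-1/2}\}$. The lower bound covers adaptive algorithms and infinite data. The upper bound shows each annotator nothing but copies of two neighboring alternatives. It follows that $\alpha$-H\"older rewards on a convex set have an identifiable mean if and only if $\alpha>1/\kappa$. We evaluate $\kappa$ for standard formats, and find that a ranking of $k$ responses has the same $\kappa$ as $\binom k2$ independent comparisons by one annotator. Finally, we give an algorithm that attains the optimal infinite-data error for all pairs at once and is robust to approximate clones.
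\end{abstract}
\end{titlepage}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) turns the judgments of many annotators into one reward function. If each annotator has a reward function of their own, a natural target is the mean of these functions, since a policy that maximizes it maximizes utilitarian welfare. However, \citet{procaccia2025} show that pairwise comparisons do not determine this mean. Two populations of Bradley--Terry--Luce (BTL) annotators can produce the same win rates while their mean rewards are arbitrarily far apart.

The same paper brings geometry into the problem. Alternatives have distances between them, and annotator rewards are Lipschitz, so nearby alternatives are \emph{approximate clones}. There the geometry is used defensively. A clone says little that is new, so it should not move the learned reward, and the paper's weighted maximum likelihood estimator (MLE) discounts clones to make sure of this.

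The geometry has a second use. Between approximate clones every annotator's reward gap is small, and for small gaps the BTL model is almost linear. The win rate between two clones therefore reveals their mean reward gap almost without bias. One such gap matters little, but gaps can be added along a chain of clones that joins two very different responses.

A designer has many other options. An annotator can be asked for several comparisons, for the strength of a preference, for the best of several responses, or for a full ranking \citep{ouyang2022}. The questions can mix near and distant alternatives, and the correlations within one annotator's answer carry information that win rates do not. It is unclear how to combine these sources, or where their limit lies. This leads to two goals:
\begin{enumerate}
\item determine, for each feedback format and each set of alternatives, how accurately the mean reward can be learned, and
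\item reach that accuracy without giving up robustness to approximate clones.
\end{enumerate}

\subsection{Our Results}

Our main result, Theorem~\ref{thm:main}, meets the first goal up to constant factors. A format matters only through one integer, its \emph{order} $\kappa$, and a set of alternatives matters only through a shortest-path distance. The theorem holds for each set of alternatives separately and for every sample size, including infinite data. Its constants do not depend on the dimension, on the number of alternatives, or on how they are clustered. In particular, no way of combining questions about many alternatives beats adding up two-alternative estimates along a chain by more than a constant factor.

The main work is the lower bound. With infinite data it requires two populations of Lipschitz annotators that give \emph{exactly} the same answer distribution on every tuple of alternatives. We obtain them from a general fact about analytic functions, Theorem~\ref{thm:real}, which may be useful for other mixture models.

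For $\alpha$-H\"older rewards on a convex set, the theorem gives the rate $T^{-1/2+1/(2\alpha\kappa)}$ when $\alpha>1/\kappa$, and non-identifiability when $\alpha\le1/\kappa$ (Corollary~\ref{cor:holder}). It also prices deduplication: thinning a convex set to spacing $\epsilon$ creates an irreducible error of order $\epsilon^{\kappa-1}$ (Corollary~\ref{cor:dedup}).

For the second goal, we give a shortest-path algorithm that attains the optimal infinite-data error for all pairs at once and is robust to approximate clones (Theorem~\ref{thm:alg}). Its worst-case welfare loss is also optimal up to a constant factor (Corollary~\ref{cor:welfare}).

We end with a case study of standard formats, whose orders turn out to be governed by classical quadrature rules (Theorem~\ref{thm:orders}).

\subsection{Related Work}

Independence of clones is due to \citet{tideman1987}. Since \citet{procaccia2025}, approximate clones have been studied for weights on metric spaces \citep{berriaud2025,berriaud2026} and for voting rules \citep{delemazure2026}; see the survey of \citet{halpern2026}. This literature asks how to limit the influence of clones. We ask what can be learned from them.

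Obstacles to learning the mean reward appear in \citet{siththaranjan2024}, \citet{procaccia2025} and \citet{golz2025}. Known ways around them use linear utilities \citep{fox2012,ge2026}, response times \citep{echenique2026}, or a growing number of labels per annotator \citep{aiyer2026}. The last of these is closest to our work. It shows that resolving a mean gap of $\Delta$ takes $\Theta(\log(1/\Delta))$ repetitions of one comparison by each annotator. We keep the format fixed and make no parametric assumption, and we still obtain polynomial rates when there are enough approximate clones. Appendix~\ref{app:related} gives further comparisons and the sources of our techniques.

\section{Model}

We follow \citet{procaccia2025}, but allow a general metric and general feedback. The alternatives form a metric space $(\mc M,\dist)$, finite or infinite. A \emph{population} is a probability distribution over reward functions $r:\mc M\to\R$, and its \emph{mean reward} is $\bar r(x)=\E[r(x)]$, assumed finite.

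\begin{assumption}\label{ass:lip}
Every annotator satisfies $|r(x)-r(y)|\le\rho(x,y):=K\dist(x,y)$ for all $x,y\in\mc M$. Moreover, $\rho\le B$ for some $B\ge1$.
\end{assumption}

A question stands for everything that a single annotator is asked.

\begin{definition}[Format]\label{def:format}
A \emph{format} is a finite list of question types, each with $k$ slots and finitely many answers. A question is formed by choosing a type and filling its slots with alternatives $x_1,\dots,x_k$, with repetitions allowed. An annotator with reward $r$ gives a particular answer with probability $F(r(x_1),\dots,r(x_k))$, where $F$ depends on the type and the answer. Let $\mc F$ be the finite set of these functions. We require every $F\in\mc F$ to be positive and real analytic on $\R^k$, and unchanged when one constant is added to all of its arguments. We also require some $F\in\mc F$ to have a nonzero gradient at $0$.
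\end{definition}

A BTL comparison has $k=2$ and answer probabilities $\sigma(\pm(y_1-y_2))$, where $\sigma(u)=1/(1+e^{-u})$. Probit comparisons and Plackett--Luce rankings are also formats. So is an adaptive interview of $J$ comparisons, with two slots for each node of its decision tree.

An algorithm knows $\mc M$, $K$ and the format. It meets $T$ annotators drawn independently from the population and puts one question to each. It may choose each question using the earlier answers. We write $T=\infty$ when the algorithm is instead given the population's exact answer probabilities for all questions. This extends the \emph{representative} datasets of \citet{procaccia2025}.

\begin{definition}[Minimax Error]
For $a,b\in\mc M$ and $T\in\{1,2,\dots,\infty\}$, let
\[
R_T(a,b)=\inf_{\mathrm{ALG}}\ \sup\ \E\bigl|\mathrm{ALG}-(\bar r(a)-\bar r(b))\bigr|,
\]
where the supremum is over all populations that satisfy Assumption~\ref{ass:lip}.
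\end{definition}

Unless we say otherwise, positive constants $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the format and on $B$. They may change from line to line.

Robustness to clones does not by itself bring an algorithm close to $\bar r$.

\begin{example}
On $[0,1]$, let two thirds of the annotators have reward $-3x$ and one third have reward $12x$, so that $\bar r(x)=2x$. The weighted MLE orders alternatives by weighted average win rate \citep{procaccia2025}. On finer and finer grids, this rate for the alternative $1$ tends to
\[
\int_0^1\Bigl(\tfrac23\sigma(-3u)+\tfrac13\sigma(12u)\Bigr)du<\tfrac29\log2+\tfrac13<\tfrac12,
\]
and the rate for the alternative $0$ tends to one minus this number. The worst alternative is thus ranked above the best one.
\end{example}

\section{Learning from Approximate Clones}

Suppose that we put $x$ in a set $S$ of slots and $y$ in the others. An annotator with $r(x)-r(y)=u$ then answers with probabilities $F(u\mathbf 1_S)$. The order of a format measures how well these functions can imitate $u$ itself.

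\begin{definition}[Order]\label{def:order}
Let $V$ be the linear span of the functions $u\mapsto F(u\mathbf 1_S)$ for $F\in\mc F$ and $S\subseteq[k]$. The \emph{order} of the format is the largest integer $\kappa$ such that some $v\in V$ satisfies $v(u)=u+O(|u|^\kappa)$ as $u\to0$.
\end{definition}

The space $V$ contains the constants, so the gradient condition gives $\kappa\ge2$. The order is also finite. Indeed, $u\notin V$ because the functions in $V$ are bounded, and the nonzero members of a finite-dimensional space of analytic functions vanish to bounded order at $0$.

\begin{definition}[Chain Distance]
For $a,b\in\mc M$, let
\[
D_T(a,b)=\inf\sum_{j=1}^{\ell}\min\Bigl\{\rho(x_{j-1},x_j),\ \rho(x_{j-1},x_j)^\kappa+T^{-1/2}\Bigr\},
\]
where the infimum is over all chains $a=x_0,x_1,\dots,x_\ell=b$ in $\mc M$.
\end{definition}

Each link can be skipped, at a cost of its length, or measured, at a cost of bias plus noise. Our main result is that this accounting is tight.

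\begin{theorem}\label{thm:main}
For every format and every $B$ there are $c,C>0$ such that, for all $\mc M$ and $K$ with $\rho\le B$, all $a,b\in\mc M$ and all $T\in\{1,2,\dots,\infty\}$,
\[
c\,D_T(a,b)\le R_T(a,b)\le C\,D_T(a,b).
\]
Moreover, there are two populations satisfying Assumption~\ref{ass:lip} that have identical answer probabilities on every question and whose values of $\bar r(a)-\bar r(b)$ differ by at least $cD_\infty(a,b)$. If $\mc M$ is finite, both can be taken to have finitely many types of annotators.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Here we explain the ideas, starting with the upper bound. Fix $v$ as in Definition~\ref{def:order} and write it as $v(u)=\sum_{i=1}^pc_iF^{(i)}(u\mathbf 1_{S_i})$. To \emph{probe} a pair $(x,y)$, draw $i\in[p]$ uniformly and ask the question type of $F^{(i)}$, with $x$ in the slots $S_i$ and $y$ elsewhere. Record $pc_i$ if the answer is the one described by $F^{(i)}$, and record $0$ otherwise. The recorded value is bounded, and its mean is $q(x,y)=\E[v(r(x)-r(y))]$. With $A=\sup_{u\ne0}|u-v(u)|/|u|^\kappa<\infty$, we have
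\begin{equation}\label{eq:probe}
\bigl|q(x,y)-(\bar r(x)-\bar r(y))\bigr|\le A\,\rho(x,y)^\kappa .
\end{equation}
The upper bound comes from adding probes along a chain.

For the lower bound, imagine annotators whose rewards take only two values. They treat every question as a question about two alternatives, so Definition~\ref{def:order} describes all that they reveal. Such annotators are not Lipschitz, because their rewards jump. However, hiding the mean only uses their moments of degree at most $\kappa$. We reproduce those moments with signed mixtures of $(1/\kappa)$-H\"older functions on a line, and the chain distance pulls these back to Lipschitz functions on $\mc M$.

This controls the first $\kappa$ Taylor terms of the answer probabilities. The remaining terms cannot be ignored, since with enough data any discrepancy can be detected. The next theorem removes them exactly. We write $F_n$ for the homogeneous part of degree $n$ in the Taylor series of $F$ at $0$.

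\begin{theorem}\label{thm:real}
Let $\mc G$ be a finite set of real analytic functions on $\R^k$, and let $n\ge0$. There are $1$-Lipschitz maps $\psi_j:[-1,1]\to[-1,1]$ and real numbers $b_j$ with $\sum_{j=1}^\infty|b_j|<\infty$ such that
\[
F_n(s_1,\dots,s_k)=\sum_{j=1}^\infty b_j\,F\bigl(\psi_j(s_1),\dots,\psi_j(s_k)\bigr)\qquad\text{for all }F\in\mc G,\ s\in[-1,1]^k .
\]
\end{theorem}

The proof is in Appendix~\ref{app:real}. The difficulty is that the same map $\psi_j$ must be used in every slot, because an annotator's reward for an alternative cannot depend on what is shown next to it.

Theorem~\ref{thm:main} has the following consequences, which we prove in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:holder}
Let $\mc M\subset\R^d$ be bounded and convex, let $\dist(x,y)=\|x-y\|_2^\alpha$ with $0<\alpha\le1$, and fix $a\ne b$. If $\alpha\le1/\kappa$, then $R_\infty(a,b)>0$. If $\alpha>1/\kappa$, then
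\[
R_T(a,b)=\Theta\bigl(T^{-\frac12+\frac1{2\alpha\kappa}}\bigr),
\]
with constants that also depend on $\alpha$ and $\rho(a,b)$.
\end{corollary}

\begin{corollary}\label{cor:dedup}
Let $\mc M$ be a maximal $\epsilon$-separated subset of a bounded convex set in $\R^d$, with the Euclidean distance. Then $R_\infty(a,b)=\Theta\bigl((K\epsilon)^{\kappa-1}\rho(a,b)\bigr)$ for all $a,b\in\mc M$.
\end{corollary}

\section{The Chain Estimator}

Theorem~\ref{thm:main} uses a different chain for each pair, whereas RLHF needs a single reward function. One might also fear that an algorithm which relies on clones must be sensitive to them. This section addresses both points.

\begin{definition}[Chain Estimator]
Let $|\mc M|=m<\infty$, and let $\len(x,y)=q(x,y)+A\rho(x,y)^\kappa$. Define
\[
\hat r(x)=\min\Bigl\{\sum_{j=1}^{\ell}\len(x_{j-1},x_j):\ 0\le\ell<m,\ x_0=x,\ x_1,\dots,x_\ell\in\mc M\Bigr\}.
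\]
\end{definition}

The Bellman--Ford algorithm computes $\hat r$ in $O(m^3)$ arithmetic operations.

\begin{theorem}\label{thm:alg}
Suppose that the data are representative.
\begin{enumerate}
\item For all $a,b\in\mc M$, we have $|\hat r(a)-\hat r(b)-(\bar r(a)-\bar r(b))|\le C\,R_\infty(a,b)$.
\item Let $\hat r'$ be the output on $\mc M\cup\{x'\}$, where $\dist(x,x')\le\epsilon$ for some $x\in\mc M$ and Assumption~\ref{ass:lip} holds on the larger set. Then $|\hat r'(x)-\hat r'(x')|\le CK\epsilon$, and $|\hat r'(y)-\hat r(y)|\le CK\epsilon$ for all $y\in\mc M$.
\end{enumerate}
\end{theorem}

The second part says that the chain estimator is robust to approximate clones in the sense of \citet{procaccia2025}. Their bound for the weighted MLE is of order $\sqrt\epsilon$, with a constant that depends on $\mc M$. The bound here is linear in $\epsilon$ and uniform in $\mc M$.

The same distance controls decisions. The \emph{welfare loss} of a lottery $\pi$ over $\mc M$ is $\max_x\bar r(x)-\E_{x\sim\pi}[\bar r(x)]$.

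\begin{corollary}\label{cor:welfare}
For finite $\mc M$ and representative data, the smallest achievable worst-case welfare loss is $\Theta(\max_{a,b}D_\infty(a,b))$. Choosing a maximizer of $\hat r$ attains this order.
\end{corollary}

Both results are proved in Appendix~\ref{app:alg}.

\section{Case Study}

We now evaluate the order of four formats built on the BTL model.

\begin{theorem}\label{thm:orders}
Let $J\ge1$ and $L,k\ge2$.
\begin{enumerate}
\item \emph{Several comparisons.} Suppose that each annotator makes $J$ BTL comparisons, independently given their reward. Then $\kappa$ is the smallest odd integer greater than $J$, whether or not the pairs are chosen adaptively.
\item \emph{Graded comparisons.} Suppose that the annotator adds standard logistic noise to their reward gap and reports which of $L$ intervals contains the result. Let the thresholds $\theta_1<\dots<\theta_{L-1}$ be symmetric about $0$. Then $L\le\kappa\le2L-1$. The upper bound is attained exactly when the numbers $\tanh(\theta_j/2)$ are the zeros of the Legendre polynomial of degree $L-1$.
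\item \emph{Best of at most $k$.} Suppose that the annotator picks one entry of a menu with at most $k$ slots, with probability proportional to $e^{r(x_i)}$. Let $P=\sum_{b=2}^k\varphi(b)\sim3k^2/\pi^2$, where $\varphi$ is Euler's totient function. Then $P+2\le\kappa\le2P+1$.
\item \emph{Rankings.} Suppose that the annotator ranks $k$ slots according to the Plackett--Luce model. Then $\kappa$ is the smallest odd integer greater than $\binom k2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:orders}, where Lemma~\ref{lem:quad} gives an exact formula covering all four cases. Table~\ref{tab:orders} combines the theorem with Corollary~\ref{cor:holder}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
Feedback per annotator & $\kappa$ & Identifiable iff & Error for $\alpha=1$\\\hline
One or two comparisons & $3$ & $\alpha>1/3$ & $T^{-1/3}$\\
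Three comparisons, or a ranking of three & $5$ & $\alpha>1/5$ & $T^{-2/5}$\\
A ranking of four & $7$ & $\alpha>1/7$ & $T^{-3/7}$\\
Five grades, Legendre thresholds & $9$ & $\alpha>1/9$ & $T^{-4/9}$\\
A ranking of nine & $37$ & $\alpha>1/37$ & $T^{-18/37}$
\end{tabular}
\caption{Learning the mean of $\alpha$-H\"older rewards on a convex set.}
\label{tab:orders}
\end{table}

Some additions to a questionnaire are worth little. On every set of alternatives, a second comparison per annotator improves the minimax error by at most a constant factor, whereas a third raises the order. Allowing ties ($L=3$) raises the order only when exact clones are declared tied with probability $1/\sqrt3$. By contrast, the order of a single choice from a menu grows quadratically in the largest menu size, because each ratio between the numbers of clones of $x$ and of $y$ contributes a new function to $V$.

\section{Discussion}

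Our results rely on the response model being known and being accurate for similar alternatives. For menus and rankings, probes fill several slots with copies of one alternative. Distinct clones at distance $\epsilon$ can be used instead, which adds $O(K\epsilon)$ to the right side of \eqref{eq:probe}. Still, people may not treat clones as the Luce model predicts \citep{debreu1960}. Theorem~\ref{thm:main} applies to any other model that fits Definition~\ref{def:format}, but not to one in which answers depend on the distances themselves.

The lower bound is a worst case over populations with any number of types. Particular populations may be easier. Its constant is also not explicit in the format, so we do not know the sharp behavior when $k$ grows with $T$.

Finally, our results are theoretical. They suggest collecting feedback on gradual edits that lead from one response to another. Whether language models can generate such chains, and whether annotators judge small edits reliably, are empirical questions.

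\appendix

\section{Additional Related Work Details}\label{app:related}

The algorithm-independent lower bounds of \citet{procaccia2025}, \citet{golz2025} and \citet{aiyer2026} use annotators whose rewards take two values. For a fixed Lipschitz constant, such constructions give nothing in the limit where approximate clones fill the space between the alternatives. \citet{golz2025} also note that their argument does not cover all rules when a user makes several comparisons, since a rule might exploit correlations. Our lower bound covers such rules, although it concerns additive error and not their multiplicative distortion. On two alternatives our argument reduces to moment matching, as in \citet{lepski1999} and \citet{aiyer2026}.

The idea behind the upper bound is old. Building a scale from chains of barely distinguishable stimuli goes back to Fechner; see \citet{dzhafarov2007}, and see \citet{ng1975} for its link to utilitarianism. The fact that vote shares between nearby platforms track mean utility underlies probabilistic voting theory \citep{banks2005}, and \citet{fox2012} identify random coefficients from derivatives of choice probabilities.

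Several of our tools come from other fields. The normal form modulo total derivatives in Appendix~\ref{app:real} is standard in the formal calculus of variations \citep{gelfand1975}. The induction over diagonals resembles that of \citet{epstein1973}, and Lemma~\ref{lem:reduce} is in the spirit of the algebraic finiteness results of \citet{feigin2022}. Lacunary series with a nonzero third moment at H\"older exponent $1/3$ appear in the work of \citet{eyink1994} on Onsager's conjecture, which suggested Lemma~\ref{lem:scales}. The integral in Lemma~\ref{lem:quad} is an instance of path sampling \citep{gelman1998}.

\section{Proof of Theorem \ref{thm:real}}\label{app:real}

Let $I=[-1,1]$ and $\|f\|_{C^w}=\max_{p\le w}\sup_I|f^{(p)}|$. In this appendix, constants depend only on the finite family of functions under consideration and on $w$. We use two standard facts.

\textbf{Polarization.} Let $\mc K$ be a convex set of real functions with $\mc K=-\mc K$, and let the real and imaginary parts of $f_1,\dots,f_n$ lie in $\mc K$. Then the real part of the symmetrization of $\prod_jf_j(t_j)$ is a linear combination of products $\prod_jf(t_j)$ with $f\in\mc K$, and the sum of the absolute coefficients is bounded in terms of $n$. To see this, expand into real and imaginary parts and use
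\[
\operatorname{Sym}(f_1\otimes\dots\otimes f_n)=\frac{n^n}{2^n\,n!}\sum_{\varepsilon\in\{\pm1\}^n}\varepsilon_1\cdots\varepsilon_n\Bigl(\frac1n\sum_j\varepsilon_jf_j\Bigr)^{\otimes n}.
\]

\textbf{Whitney's extension theorem} \citep[Chapter VI, Theorem 4]{stein1970}. Let $Z\subset\R^n$ be closed. For multi-indices with $|\alpha|\le W-1$, let $c^\alpha:Z\to[-\delta,\delta]$ satisfy
\begin{equation}\label{eq:whitney}
\Bigl|c^\alpha(t)-\sum_{|\beta|\le W-1-|\alpha|}c^{\alpha+\beta}(t')\frac{(t-t')^\beta}{\beta!}\Bigr|\le\delta\,|t-t'|^{W-|\alpha|}\qquad(t,t'\in Z).
\end{equation}
Then some $\Psi\in C^{W-1}(\R^n)$ has $\partial^\alpha\Psi=c^\alpha$ on $Z$ and $|\partial^\alpha\Psi|\le C(n,W)\delta$ on $\R^n$ for all $|\alpha|\le W-1$.

\subsection{Observables}

We will induct on the number of slots. Derivatives appear when two slots approach each other, so we work with a larger class of functions.

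A \emph{$k$-point observable} is an everywhere defined real analytic function $G$ of finitely many of the variables $y_{i,p}$, where $i\in[k]$ and $p\ge0$. Its \emph{height} is the largest $p$ that occurs. For a sufficiently smooth $f:I\to\R$ and $s\in I^k$, let $G[f](s)$ be the value of $G$ at $y_{i,p}=f^{(p)}(s_i)$. The operator $\mathsf D_i=\sum_py_{i,p+1}\,\partial/\partial y_{i,p}$ preserves homogeneous degree, and $(\mathsf D_iG)[f]=\partial_{s_i}G[f]$. \emph{Merging} two points $i\ne j$ means substituting $y_{i,p}$ for $y_{j,p}$ for all $p$. It produces a $(k-1)$-point observable.

Define $\Ev_fG=G[f]$ and $\Tay_{n,f}G=G_n[f]$. A \emph{target} is a finite linear combination of such operators with $f\in C^\infty(I)$. A \emph{$(w,N)$-functional} is a countable sum $\sum_jb_j\Tay_{n_j,f_j}$ with $n_j\le N$, $\|f_j\|_{C^w}\le1$ and finite \emph{cost} $\sum_j|b_j|$. It acts on observables of height at most $w$. All of these operators are linear and commute with relabeling the points. They turn $\mathsf D_i$ into $\partial_{s_i}$, and they turn merging into restriction to $\{s_i=s_j\}$.

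The key lemma says that, on a finite family of observables, every target can be imitated with bounded degree.

\begin{lemma}\label{lem:reduce}
For every finite set $\mc G$ of $k$-point observables and every $w\ge1$, there are $N$, $C$ and a finite set $\mc G^*$ of observables with the following property. For every target $\Lambda$ there is a $(w,N)$-functional $\Lambda'$ of cost at most $C\max_{G\in\mc G^*}\|\Lambda G\|_\infty$ such that $\Lambda'G=\Lambda G$ for all $G\in\mc G$.
\end{lemma}

\begin{proof}
We induct on $k$. For $k=0$ the observables are constants, and we take $\Lambda'=(\Lambda1)\Tay_{0,0}$. Now let $k\ge1$.

\emph{Step 1: A normal form.} Write a nonconstant monomial in the variables of one point as $y_{p_1}\cdots y_{p_n}$ with $p_1\ge\dots\ge p_n$. Call it \emph{reduced} if $p_1=p_2$, with the convention $p_2=0$ when $n=1$. An observable is \emph{reduced at $i$} if, in every monomial of its Taylor series at $0$, the factor belonging to point $i$ is nonconstant and reduced. It is \emph{reduced} if this holds for all $i$. It is \emph{idle} if there is a point on whose variables it does not depend.

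We claim that every observable $G$ is a finite sum of idle observables and terms $\mathsf D^\alpha G'$ with $G'$ reduced, where $\mathsf D^\alpha=\prod_i\mathsf D_i^{\alpha_i}$. Fix a point $i$ and let $y_{i,p}$ be its highest variable in $G$. If $p=0$, then $G|_{y_{i,0}=0}$ is idle and the rest of $G$ is reduced at $i$. If $p\ge1$, write
\[
G=G^0+y_{i,p}G^1+G^2,
\]
where $G^0$ and $G^1$ do not involve $y_{i,p}$, and $G^2$ is divisible by $y_{i,p}^2$. Then $G^2$ is reduced at $i$. Let $U$ be the integral of $G^1$ in the variable $y_{i,p-1}$, starting from $0$. Both $U$ and $G-G^2-\mathsf D_iU$ involve only $y_{i,0},\dots,y_{i,p-1}$ at point $i$. By induction on $p$, the observable $G$ is a sum of idle terms and of powers of $\mathsf D_i$ applied to observables reduced at $i$. These operations do not change the factors of a monomial that belong to other points. Treating the points one after another therefore proves the claim.

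We may now assume that $\mc G$ consists of a set $\mc G_{\rm idle}$ of idle observables and a basis of a finite-dimensional space $\mc V$ of reduced observables. We enlarge $\mc V$ to make it invariant under permutations of the points. We also increase $w$ beyond the heights of all observables considered so far.

\emph{Step 2: Recovering $\mc V$ from Taylor polynomials.} Let $\mc Q$ be the span of the monomials that involve every point. The polynomials $\mathsf D^\alpha e$, for reduced monomials $e$ and $\alpha\in\mathbb Z_{\ge0}^k$, form a basis of $\mc Q$. Indeed, for one point, the lexicographically largest monomial of $\mathsf D^\alpha(y_{p_1}\cdots y_{p_n})$ is $y_{p_1+\alpha}y_{p_2}\cdots y_{p_n}$. Every nonconstant monomial arises in this way from exactly one $\alpha$ and one reduced monomial. Only finitely many monomials have a given degree and a given \emph{weight} $\sum_jp_j$, so the change of basis is triangular. Tensor products give the case of $k$ points.

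The space $\mc V$ is finite-dimensional and its members are analytic. Hence, for some $N_0\ge k$, the map that sends $G$ to its Taylor polynomial $G_{\le N_0}$ is injective on $\mc V$. Choose a linear left inverse $\Phi$ from the span of the reduced monomials to $\mc V$. By averaging, we can make $\Phi$ commute with permutations of the points. Extend it to $\mc Q$ by $\Phi(\mathsf D^\alpha e)=\mathsf D^\alpha\Phi(e)$. Then $\Phi$ commutes with permutations and with every $\mathsf D_i$, and
\begin{equation}\label{eq:inverse}
\Phi(G_{\le N_0})=G\qquad(G\in\mc V).
\end{equation}

\emph{Step 3: Matching on the diagonals.} Let $W=N_0(w+1)+2$. Let $\mc G^\circ$ be the finite set of observables $\Phi(e)$, where $e$ ranges over the monomials in $\mc Q$ of degree at most $N_0$ and weight at most $W$. Apply the induction hypothesis to $\mc G_{\rm idle}$ together with all observables obtained by merging two points in a member of $\mc G^\circ$. In doing so, use a smoothness parameter larger than $w$ and than all heights in $\mc G^\circ$. This gives a finite family, to which we add $\mc G^\circ$ to form $\mc G^*$.

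Fix a target $\Lambda$ and put $\delta=\max_{G\in\mc G^*}\|\Lambda G\|_\infty$. The induction hypothesis supplies a functional $\Lambda_1$ of bounded degree and of cost at most $C\delta$. Let $\Gamma=\Lambda-\Lambda_1$. Then $\Gamma G=0$ for $G\in\mc G_{\rm idle}$. For $G\in\mc G^\circ$ we have $\|\Gamma G\|_\infty\le C\delta$, and $\Gamma G(s)=0$ whenever two coordinates of $s$ coincide.

\emph{Step 4: Extending the residual.} Fix $n$ with $k\le n\le N_0$. For a surjection $\pi:[n]\to[k]$, let $Z_\pi=\{s\circ\pi:s\in I^k\}$. The union $Z$ of these convex sets consists of the points of $I^n$ with at most $k$ distinct coordinates. For $|\alpha|\le W$, define
\[
c^\alpha(s\circ\pi)=\Bigl(\Gamma\,\Phi\bigl(\textstyle\prod_{j=1}^ny_{\pi(j),\alpha_j}\bigr)\Bigr)(s).
\]
This is well defined on $Z$. If $t\in Z$ has fewer than $k$ distinct coordinates, every representation $t=s\circ\pi$ gives the value $0$, by Step 3. Otherwise the representation is unique up to a permutation of the points, and both $\Phi$ and $\Gamma$ commute with permutations.

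We next verify \eqref{eq:whitney}, with $C\delta$ in place of $\delta$. Let $1_j$ denote the $j$th unit multi-index. Since $\Phi$ commutes with each $\mathsf D_i$, along any segment $\gamma$ inside one $Z_\pi$ we have
\begin{equation}\label{eq:chainrule}
\frac{d}{d\tau}c^\alpha(\gamma(\tau))=\sum_j\gamma_j'(\tau)\,c^{\alpha+1_j}(\gamma(\tau))\qquad(|\alpha|<W).
\end{equation}
Take $t\in Z_\pi$ and $t'\in Z_{\pi'}$. Consider the finest partition of $[n]$ that is coarser than the partitions given by $\pi$ and by $\pi'$. Coordinates of $t$ in one of its blocks differ by at most $2n|t-t'|$. Averaging $t$ over each block therefore gives a point $t''\in Z_\pi\cap Z_{\pi'}$ within distance $C|t-t'|$ of $t$. Let $\gamma$ be the path from $t'$ to $t''$ to $t$. It has length at most $C|t-t'|$, and \eqref{eq:chainrule} holds on both of its segments.

Let $\Delta_\alpha(\tau)$ be the difference inside the absolute value in \eqref{eq:whitney}, with $\gamma(\tau)$ in place of $t$. For $|\alpha|=W$ the sum is empty, so $|\Delta_\alpha|\le C\delta$. For $|\alpha|<W$ we have $\Delta_\alpha(0)=0$ and $\Delta_\alpha'=\sum_j\gamma_j'\Delta_{\alpha+1_j}$. Downward induction on $|\alpha|$ gives \eqref{eq:whitney}.

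Whitney's theorem now provides $\Psi_n\in C^{W-1}(\R^n)$, of norm at most $C\delta$, with $\partial^\alpha\Psi_n=c^\alpha$ on $Z$. The values $c^\alpha(t)$ are invariant under permuting the coordinates of $\alpha$ and $t$ together. We may therefore take $\Psi_n$ to be symmetric.

\emph{Step 5: Matching everywhere.} Multiply $\Psi_n$ by a smooth cutoff that equals $1$ near $I^n$ and is supported in $(-2,2)^n$, and expand it in a Fourier series with integer frequencies. The coefficient at $\xi\in\mathbb Z^n$ is at most $C\delta(1+|\xi|)^{-(W-1)}$, and $\prod_j\|e^{\mathrm i\xi_j\cdot}\|_{C^w}\le(1+|\xi|)^{nw}$. Since $W-1>n(w+1)$, the products of these bounds are summable. Polarization gives
\[
\Psi_n(t)=\sum_lb_{n,l}\prod_{j=1}^nf_{n,l}(t_j)\quad\text{on }I^n,\qquad\|f_{n,l}\|_{C^w}\le1,\qquad\sum_l|b_{n,l}|\le C\delta .
\]
Let $\Lambda_2=\sum_{n=k}^{N_0}\sum_lb_{n,l}\Tay_{n,f_{n,l}}$. Consider a monomial $e=\prod_{j=1}^ny_{\pi(j),\alpha_j}$ of height at most $w$, where $\pi:[n]\to[k]$ is now arbitrary. If $k\le n\le N_0$, then
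\[
\Lambda_2e(s)=\partial^\alpha\Psi_n(s\circ\pi)=c^\alpha(s\circ\pi).
\]
This equals $\Gamma\Phi(e)(s)$ if $\pi$ is onto, and it equals $0$ otherwise. For all other $n$ we have $\Lambda_2e=0$. Hence $\Lambda_2G=0=\Gamma G$ for $G\in\mc G_{\rm idle}$. For $G\in\mc V$, Equation~\eqref{eq:inverse} gives $\Lambda_2G=\Gamma\Phi(G_{\le N_0})=\Gamma G$. Thus $\Lambda'=\Lambda_1+\Lambda_2$ has the required properties.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem \ref{thm:real}]
View the members of $\mc G$ as observables of height $0$, and apply Lemma~\ref{lem:reduce} with $w=1$. We may assume that $N\ge\max\{n,1\}$. By inverting a Vandermonde matrix, choose $a_{p,l}$ with $\sum_{l=0}^Na_{p,l}(l/N)^{p'}=\mathbf 1[p=p']$ for $0\le p,p'\le N$. Let $\iota(s)=s$. For $0<z\le1$ and $p\le N$, consider the target
\[
\Lambda_{p,z}=\Tay_{p,\iota}-z^{-p}\sum_{l=0}^Na_{p,l}\Ev_{(zl/N)\iota}.
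\]
Every observable satisfies $G[z\iota]=\sum_{p'\le N}z^{p'}G_{p'}[\iota]+O(z^{N+1})$ uniformly in $s$. Therefore $\|\Lambda_{p,z}G\|_\infty=O(z)$ for each $G\in\mc G^*$. Fix $z$ so small that, for every $p\le N$, Lemma~\ref{lem:reduce} imitates $\Lambda_{p,z}$ at cost at most $1/2$. For each $p\le N$ we obtain an identity
\begin{equation}\label{eq:contract}
F_p(s)=z^{-p}\sum_{l=0}^Na_{p,l}\,F\bigl((zl/N)s\bigr)+\sum_jb'_j\,F_{p_j}\bigl(f_j(s_1),\dots,f_j(s_k)\bigr),
\end{equation}
valid for all $F\in\mc G$ and $s\in I^k$. Here $p_j\le N$, $\sum_j|b_j'|\le1/2$, and each $f_j$ is a $1$-Lipschitz map from $I$ to $I$.

Such maps are closed under composition. Start from $p=n$ and repeatedly substitute \eqref{eq:contract} into each term of the last sum. After $i$ rounds, the remaining Taylor terms have total absolute coefficient at most $2^{-i}$, so they tend to $0$ uniformly. The evaluations of $F$ collected over all rounds have total absolute coefficient at most $2\max_pz^{-p}\sum_l|a_{p,l}|$. This proves the theorem.
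\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Write $\eta=T^{-1/2}\in[0,1]$ and $h=\eta^{1/\kappa}$.

\subsection{Upper Bound}

Fix a chain from $a$ to $b$. Call a link of length $t=\rho(x_{j-1},x_j)$ \emph{measured} if $t^\kappa+\eta<t$, and let $\ell'$ be the number of measured links. If $\ell'=0$, output $0$. Otherwise, use each annotator to probe a uniformly random measured link, and output $\ell'$ times the average recorded value. The output has standard deviation at most $C\ell'\eta$, and its mean is the sum of $q$ over the measured links. For $T=\infty$, output that sum itself.

By \eqref{eq:probe}, a measured link contributes a bias of at most $At^\kappa$. Any other link contributes at most $t$. The expected error is thus at most $C$ times the cost of the chain, and so $R_T(a,b)\le CD_T(a,b)$.

\subsection{Two Lemmas for the Lower Bound}

Let $e(t)=\max\{t^\kappa,h^{\kappa-1}t\}$. Let $E(x,y)$ be the infimum of $\sum_je(\rho(x_{j-1},x_j))$ over all chains from $x$ to $y$.

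\begin{lemma}\label{lem:coarse}
$D_T(a,b)\le(2^\kappa+1)E(a,b)+2\min\{\eta,\rho(a,b)\}$.
\end{lemma}

\begin{proof}
Walk along a chain, and close a block of links as soon as its total length reaches $h$. If the last link of a block has length $t$, the endpoints of the block are within distance $2\max\{h,t\}$. A single link between them costs at most $(2^\kappa+1)\max\{h,t\}^\kappa$ in $D_T$, while the $e$-cost of the block is at least $\max\{h,t\}^\kappa$. The leftover part of the chain has length less than $h$, and as a single link it costs at most $2\eta$. Hence $D_T(a,b)\le(2^\kappa+1)E(a,b)+2\eta$. Since also $D_T(a,b)\le\rho(a,b)$, the lemma follows.
\end{proof}

The inverse function of $e$ is $\omega(u)=\min\{u^{1/\kappa},h^{1-\kappa}u\}$, where the second term is omitted if $h=0$. Call $f:[0,1]\to[-1,1]$ \emph{admissible} if $|f(s)-f(t)|\le\omega(|s-t|)$ for all $s,t$.

Let $H$ be the $2\pi$-periodic function that equals $1$ on $[0,\pi)$ and $0$ on $[\pi,2\pi)$. For every integer $L\ge1$ there is an even trigonometric polynomial of degree at most $L$ that is the density of a random variable $\Theta\in[-\pi,\pi]$ with $\E|\Theta|\le C_0/L$, where $C_0\ge1$ is absolute. This is the Jackson kernel \citep[Chapter 7]{devore1993}. Take $L=\lceil2C_0/\eta\rceil$, and if $\eta=0$ take $L=\infty$ and $\Theta=0$. The function $\tilde H(s)=\E[H(s-\Theta)]$ has no frequencies above $L$, and
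\begin{equation}\label{eq:jackson}
0\le\tilde H\le1,\qquad\int_0^{2\pi}|\tilde H-H|\le2\E|\Theta|\le\eta,\qquad\E[\cos\Theta]\ge\tfrac12 .
\end{equation}

The function $\tilde H$ is too steep to be admissible. Its moments up to degree $\kappa$ can nevertheless be reproduced by admissible functions.

\begin{lemma}\label{lem:scales}
For $1\le n\le\kappa$ there is a signed measure $\mu_n$ on admissible functions, of total variation at most $C$, such that
\[
\int\prod_{j=1}^nf(t_j)\,d\mu_n(f)=\int_0^{2\pi}\prod_{j=1}^n\tilde H(t_j-\theta)\cos\theta\,d\theta\qquad\text{for all }t\in[0,1]^n .
\]
\end{lemma}

\begin{proof}
Let $a_\xi$ be the Fourier coefficients of $\tilde H$, so that $a_0=1/2$ and $|a_\xi|\le1/(\pi|\xi|)$. Let $\Xi_0=\{-1,0,1\}$, and for $m\ge1$ let $\Xi_m=\{\xi:2^m\le|\xi|<2^{m+1}\}$. Then $|a_\xi|\le2^{-m}$ on $\Xi_m$, and $\sum_{\xi\in\Xi_m}|a_\xi|\le2$.

The right side of the claimed identity is a continuous, periodic, symmetric real function $\Psi(t)$. Its Fourier coefficient at $\xi\in\mathbb Z^n$ is $\pi\prod_ja_{\xi_j}$ if $\sum_j\xi_j=\pm1$, and is $0$ otherwise. Let $\Psi_{\mathbf m}$ be the part of its Fourier series with $\xi\in\prod_j\Xi_{m_j}$, and let $\ell=\max_jm_j$. Once the other frequencies are fixed, a frequency in the top block has at most two possible values. The absolute coefficients of $\Psi_{\mathbf m}$ therefore sum to at most $\pi2^n2^{-\ell}$. In particular, the Fourier series converges absolutely to $\Psi$.

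Write $m_j=\ell-d_j$ and $|\mathbf d|=\sum_jd_j$. Since $n\le\kappa$,
\[
2^{-\ell}\le2^{-|\mathbf d|/\kappa}\prod_j2^{-m_j/\kappa}.
\]
Sampling a frequency vector with probability proportional to its absolute coefficient, we can thus write
\[
\Psi_{\mathbf m}(t)=\pi2^n\,2^{-|\mathbf d|/\kappa}\,\E\prod_{j=1}^n2^{-m_j/\kappa}z_{j,\ell}\,e^{\mathrm i\xi_{j,\ell}t_j},
\]
with random $\xi_{j,\ell}\in\Xi_{m_j}$ and random complex numbers $|z_{j,\ell}|\le1$. If $\Psi_{\mathbf m}=0$, which is the case when $2^\ell>L$, we set all $z_{j,\ell}=0$.

Now fix $\mathbf d$ and superpose the levels $\ell\ge\max_jd_j$. Take fresh independent uniform signs $\varepsilon_{j,\ell}$ for $j<n$, and put $\varepsilon_{n,\ell}=\prod_{j<n}\varepsilon_{j,\ell}$. Then $\E\prod_j\varepsilon_{j,\ell_j}$ is $1$ if all $\ell_j$ are equal, and is $0$ otherwise. Define
\[
f_j(s)=\sum_\ell\varepsilon_{j,\ell}\,2^{-(\ell-d_j)/\kappa}z_{j,\ell}\,e^{\mathrm i\xi_{j,\ell}s}.
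\]
The sum of all $\Psi_{\mathbf m}$ with offset vector $\mathbf d$ equals $\pi2^n2^{-|\mathbf d|/\kappa}\E\prod_jf_j(t_j)$.

Each $f_j$ has at most one frequency in each block $\Xi_m$, so $|f_j|\le C$. Let $u=|s-t|$. Splitting the sum at $2^m=1/u$ and using $\kappa\ge2$, we get
\[
|f_j(s)-f_j(t)|\le\sum_{m:\,2^m\le L}2^{-m/\kappa}\min\{2,2^{m+1}u\}\le C\min\{u^{1/\kappa},L^{1-1/\kappa}u\}\le C\omega(u).
\]
After division by a constant, the real and imaginary parts of $f_j$ are therefore admissible. Finally, $\sum_{\mathbf d}2^{-|\mathbf d|/\kappa}\le C$. Since $\Psi$ is real and symmetric, polarization (Appendix~\ref{app:real}) yields $\mu_n$.
\end{proof}

\subsection{Lower Bound}

\emph{Step 1: A signed population.} By the definition of $\kappa$, no $v\in V$ has the same Taylor polynomial of degree $\kappa$ as the function $u$. By linear duality, there are $\lambda_0,\dots,\lambda_\kappa$ with $\lambda_1=1$ such that $\sum_{n\le\kappa}\lambda_nv^{(n)}(0)/n!=0$ for all $v\in V$. Constants lie in $V$, so $\lambda_0=0$. For analytic $F$, put $F^\lambda=\sum_{n=1}^\kappa\lambda_nF_n$. The $n$th Taylor coefficient of $F(u\mathbf 1_S)$ is $F_n(\mathbf 1_S)$, and hence
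\begin{equation}\label{eq:cube}
F^\lambda=0\text{ on }\{0,1\}^k\qquad\text{for every }F\in\mc F .
\end{equation}

Let $\mc G$ consist of $\mc F$, the constant $1$ and the coordinate function $y_1$. For each $n\in[\kappa]$, let $b_{n,j}$ and $\psi_{n,j}$ be given by Theorem~\ref{thm:real}. They depend only on the format.

Define $g(x)=E(x,b)/B^\kappa$. Then $g$ takes values in $[0,1]$, $g(b)=0$, and $|g(x)-g(y)|\le e(\rho(x,y))$. For admissible $f$, the reward function $\psi_{n,j}\circ f\circ g$ therefore satisfies Assumption~\ref{ass:lip}. Let $\mu_{n,j}$ be the image of $\mu_n$ under $f\mapsto\psi_{n,j}\circ f\circ g$, and let
\[
\mu=\sum_{n=1}^\kappa\lambda_n\sum_jb_{n,j}\,\mu_{n,j}.
\]
This signed measure has total variation at most $C$. Each $F_n$ is a homogeneous polynomial of degree $n$. Theorem~\ref{thm:real} and Lemma~\ref{lem:scales} thus give, for all $F\in\mc G$ and $x_1,\dots,x_k\in\mc M$,
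\begin{equation}\label{eq:master}
\int F(r(x_1),\dots,r(x_k))\,d\mu(r)=\int_0^{2\pi}F^\lambda\Bigl(\bigl(\tilde H(g(x_i)-\theta)\bigr)_{i\in[k]}\Bigr)\cos\theta\,d\theta .
\end{equation}
We use \eqref{eq:master} three times.
\begin{itemize}
\item For $F=1$, it shows that $\mu$ has total mass $0$.
\item For $F\in\mc F$, the right side would vanish with $H$ in place of $\tilde H$, by \eqref{eq:cube}. The polynomial $F^\lambda$ is Lipschitz on $[0,1]^k$. By \eqref{eq:jackson}, the left side is at most $C\eta$ in absolute value.
\item For $F=y_1$ we have $F^\lambda=y_1$. Since $\int_0^{2\pi}H(s-\theta)\cos\theta\,d\theta=2\sin s$ and $\Theta$ is symmetric,
\[
\int(r(a)-r(b))\,d\mu(r)=2\E[\cos\Theta]\sin g(a)\ge g(a)/2\ge cE(a,b).
\]
\end{itemize}

\emph{Step 2: Two populations.} Let $\mu_+$ and $\mu_-$ be the positive and negative parts of $\mu$. They have equal mass. Choose a constant $\gamma\in(0,1]$ so small that $\gamma\mu_\pm$ have mass at most $1/2$. Complete them to populations $P_\pm$ by putting the remaining mass on the reward function $0$. Then $P_+-P_-=\gamma\mu$, and the mean gaps between $a$ and $b$ differ by at least $c\gamma E(a,b)$.

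If $T=\infty$, then $\eta=0$, so the two populations have identical answer probabilities. With Lemma~\ref{lem:coarse}, this gives the populations promised in the theorem, and hence the lower bound. For finite $\mc M$, only finitely many expectations are involved. By Carath\'eodory's theorem, each population can then be replaced by a finitely supported one with the same answer probabilities and the same mean reward.

\emph{Step 3: Finite samples.} Let $T<\infty$. On every question, the answer probabilities under $P_+$ and $P_-$ differ by at most $C\gamma\eta$, and all of them are at least $\min_{F\in\mc F}F(0)/2>0$. The Kullback--Leibler divergence of one answer is at most its $\chi^2$-divergence, which is at most $C\gamma^2/T$. By the chain rule, the divergence between the transcripts of any adaptive algorithm is at most $C\gamma^2$. This is at most $1/2$ for small enough $\gamma$, and then Pinsker's inequality bounds the total variation distance by $1/2$.

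The expected errors of an estimator under the two populations sum to at least the difference of the two mean gaps times one minus the total variation distance. Hence $R_T(a,b)\ge cE(a,b)$.

Apply the same argument to the two homogeneous populations with rewards $0$ and $\gamma\min\{\eta,\rho(\cdot,b)\}$. Their answer probabilities also differ by at most $C\gamma\eta$, so $R_T(a,b)\ge c\min\{\eta,\rho(a,b)\}$. Lemma~\ref{lem:coarse} combines the two bounds into $R_T(a,b)\ge cD_T(a,b)$. \qed

\section{Proofs of Corollaries \ref{cor:holder} and \ref{cor:dedup}}\label{app:cor}

By Theorem~\ref{thm:main}, it suffices to estimate $D_T$. We keep the notation $\eta=T^{-1/2}=h^\kappa$. Every link of length $t\le B$ costs at least $B^{1-\kappa}t^\kappa$.

\begin{proof}[Proof of Corollary \ref{cor:holder}]
If $\alpha\kappa\le1$, then $\rho^\kappa$ is a metric, so $D_\infty(a,b)\ge B^{1-\kappa}\rho(a,b)^\kappa>0$.

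Now let $\alpha\kappa>1$. Cut the segment from $a$ to $b$ into $\ell=\lceil\eta^{-1/(\alpha\kappa)}\rceil$ equal links. This chain costs at most $B^\kappa\ell^{1-\alpha\kappa}+\ell\eta=O(\eta^{1-1/(\alpha\kappa)})$.

For the converse, put $p=1/\alpha\in[1,\kappa)$. For $t\le B$ we have $t^\kappa+h^\kappa\ge h^{\kappa-p}t^p$ and $t\ge B^{1-p}t^p$. Since $\rho^p$ is a metric, $D_T(a,b)\ge B^{1-p}h^{\kappa-p}\rho(a,b)^p$. Finally, $h^{\kappa-p}=\eta^{1-1/(\alpha\kappa)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dedup}]
A link between distinct alternatives has length $t\ge K\epsilon$, so it costs at least $B^{1-\kappa}(K\epsilon)^{\kappa-1}t$. The triangle inequality gives the lower bound.

For the upper bound, let $s=\|a-b\|_2\ge\epsilon$. Cut the segment into $\lceil s/\epsilon\rceil\le2s/\epsilon$ equal pieces. By maximality, each cut point can be moved by at most $\epsilon$ to a point of $\mc M$. The resulting chain costs at most $(2s/\epsilon)(3K\epsilon)^\kappa$.
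\end{proof}

\section{Proofs of Theorem \ref{thm:alg} and Corollary \ref{cor:welfare}}\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Equation~\eqref{eq:probe} gives
\[
\bar r(x)-\bar r(y)\le\len(x,y)\le\bar r(x)-\bar r(y)+2A\rho(x,y)^\kappa .
\]
Every cycle thus has nonnegative length. It follows that $\hat r(x)$ is the minimum over all chains that start at $x$, and that a chain without repeated alternatives attains it. In particular, $\hat r(x)-\hat r(y)\le\len(x,y)$. Using this for both orders of $x$ and $y$, we see that $\hat r-\bar r$ changes by at most $2At^\kappa\le2AB^{\kappa-1}\min\{t,t^\kappa\}$ along a link of length $t$. Summing along chains and applying Theorem~\ref{thm:main} proves the first part.

The functions $v$ and $t^\kappa$ are Lipschitz on $[-B,B]$. Replacing $x'$ by $x$ in one argument of $\len$ therefore changes its value by at most $CK\epsilon$. For $y\in\mc M$ we have $\hat r'(y)\le\hat r(y)$, since more chains are available. An optimal chain for $\hat r'(y)$ visits $x'$ at most once, and replacing $x'$ by $x$ affects at most two links. Hence $\hat r(y)\le\hat r'(y)+2CK\epsilon$. Finally, $\len(x,x)=0$, so $|\hat r'(x)-\hat r'(x')|\le\max\{\len(x,x'),\len(x',x)\}\le CK\epsilon$.
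\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:welfare}]
The upper bound follows from the first part of Theorem~\ref{thm:alg}, applied to maximizers of $\bar r$ and $\hat r$.

For the lower bound, let $a,b$ maximize $D_\infty$. Take the two populations of Theorem~\ref{thm:main}, with means $\bar r_+$ and $\bar r_-$. Mix each of them in equal proportions with the single reward function $-(\bar r_++\bar r_-)/2$, which satisfies Assumption~\ref{ass:lip}. The new populations are still indistinguishable, and their means are $\pm\phi$, where $\phi=(\bar r_+-\bar r_-)/4$. For any lottery, the two welfare losses sum to $\max\phi-\min\phi\ge cD_\infty(a,b)$.
\end{proof}

\section{Proof of Theorem \ref{thm:orders}}\label{app:orders}

Let $t=\tanh(u/2)$. For $j,l>0$,
\begin{equation}\label{eq:node}
\frac{je^u}{je^u+l}=\frac j{j+l}\cdot\frac{1+t}{1+\beta t},\qquad\text{where }\beta=\frac{j-l}{j+l}.
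\end{equation}
We say that a format has \emph{nodes} $\beta_1,\dots,\beta_P\in(-1,1)$, with repetitions allowed, if
\[
V=\{p(t)/Q(t):\deg p\le P\},\qquad\text{where }Q(t)=\prod_{j=1}^P(1+\beta_jt).
\]

\begin{lemma}\label{lem:quad}
A format with nodes $\beta_1,\dots,\beta_P$ has order $P+1+i$, where $i\ge0$ is the least integer with $\int_{-1}^1x^i\prod_j(x-\beta_j)\,dx\ne0$. We have $i\le P$, with equality exactly when the nodes are the zeros of the Legendre polynomial of degree $P$.
\end{lemma}

\begin{proof}
The difference $u-p/Q$ vanishes to the highest order when $p$ is the Taylor polynomial of $Qu$ of degree $P$ in $t$. So $\kappa$ is the first index above $P$ at which $Qu$ has a nonzero coefficient. Since $u=\int_{-1}^1t/(1+xt)\,dx$, the coefficient of $t^{P+1+i}$ is $\int_{-1}^1(-x)^i\prod_j(\beta_j-x)\,dx$. A nonzero polynomial of degree $P$ is not orthogonal to itself. It is orthogonal to all lower degrees exactly when it is a multiple of the Legendre polynomial.
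\end{proof}

\emph{Several comparisons.} Each $F(u\mathbf 1_S)$ is a product of $J$ factors from $\{\sigma(u),\sigma(-u),1/2\}$, even for adaptive interviews. These products span the polynomials in $t$ of degree at most $J$. There are thus $J$ nodes, all equal to $0$, and $i=J\bmod2$.

\emph{Graded comparisons.} By the symmetry of the thresholds, $V$ is spanned by $1$ and the functions $\sigma(u-\theta_j)$. These are linearly independent, because they have different poles as functions of $e^u$. By \eqref{eq:node}, the nodes are the $L-1$ numbers $-\tanh(\theta_j/2)$, and Lemma~\ref{lem:quad} gives the claim.

\emph{Best of at most $k$.} Here $V$ is spanned by $1$ and the functions \eqref{eq:node} for positive integers with $j+l\le k$. There is one node for each distinct fraction $j/(j+l)$, which gives $P=\sum_{b=2}^k\varphi(b)$ nodes. The nodes are symmetric about $0$ and $P$ is odd, so $1\le i\le P$.

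\emph{Rankings.} We claim that there is one node $(j-l)/(j+l)$ for every pair of positive integers with $j+l\le k$, so that $P=\binom k2$. As a ranking is built from the top, the numbers $(j,l)$ of remaining copies of $x$ and $y$ follow a lattice path. The probability of the ranking is a constant times a product with one factor, $e^u/(je^u+l)$ or $1/(je^u+l)$, for each visited pair with $j,l\ge1$. Hence $V$ lies in the claimed space, which has dimension $P+1$.

For the converse, note that rankings of fewer slots are marginals of rankings of $k$ slots. For each pair $(j,l)$, choose a path that starts at $(j,l)$ and visits all $\gcd(j,l)$ nonzero lattice points on the segment to the origin. Its probability has a pole of order $\gcd(j,l)$ at $e^u=-l/j$. The functions chosen for the other pairs with $j'+l'\le j+l$ have at most a pole of smaller order there. These $P$ functions and the constant $1$ are therefore linearly independent, which proves the claim.

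It remains to show that $i=P\bmod2$. The case $k=2$ is a single comparison, so let $k\ge3$ and put $i_0=P\bmod2$. Symmetry of the nodes gives $i\ge i_0$. After substituting $x=2z-1$, it suffices to show that the polynomial
\[
Y(z)=(1-2z)^{i_0}\prod_{b=2}^kY_b(bz),\qquad Y_b(y)=\prod_{a=1}^{b-1}\Bigl(1-\frac ya\Bigr),
\]
has a positive integral over $[0,1]$. Since $Y(1-z)=Y(z)$, we consider $[0,1/2]$.

On $[0,1/k]$ all linear factors lie in $[0,1]$. Hence $Y(z)\ge\max\{0,1-Mz\}$, where
\[
M=2i_0+\sum_{b=2}^k\sum_{a<b}\frac ba,\qquad k\le M\le2+\sum_{b=2}^k\frac{b^2}2\le\frac{(k-1)k^2}2 .
\]
This gives $\int_0^{1/k}Y\ge1/(2M)\ge1/((k-1)k^2)$.

For $0<y\le b/2$, the reflection formula gives $|Y_b(y)|=|\sin\pi y|\,\mathrm B(y,b-y)/\pi$, where $\mathrm B$ is the beta function. The function $\mathrm B(y,b-y)$ is log-convex and symmetric about $b/2$, so it decreases on this range. Therefore $|Y_b(y)|\le Y_b(1/2)\le1/2$ for $y\ge1/2$, and $|Y_b(y)|\le1/(\pi(b-1))$ for $y\ge1$. For $y\le1/2$ we have $|Y_b(y)|\le1$ directly.

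For $z\in[1/k,1/2]$, apply the bound $1/(\pi(k-1))$ to $b=k$, and the bound $1/2$ to the $\lfloor k/2\rfloor$ values of $b$ with $k/2\le b<k$. We obtain
\[
\int_{1/k}^{1/2}|Y|\le\frac{k-2}{2k}\cdot\frac{2^{-\lfloor k/2\rfloor}}{\pi(k-1)} .
\]
This is less than $1/((k-1)k^2)$ exactly when $k(k-2)<2\pi\,2^{\lfloor k/2\rfloor}$. That inequality holds for $3\le k\le7$. For $k\ge6$, increasing $k$ by $2$ doubles its right side and at most doubles its left side. Hence $\int_0^1Y>0$ for all $k\ge3$, and $\kappa=P+1+i_0$. \qed

\end{document}
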